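# A Kadec–Klee criterion for the solvability of quasimonotone mixed variational inequalities in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper convex lower semicontinuous function on a closed convex subset $K$ of a reflexive Banach space. We study the generalized mixed variational inequality with convex term $f$ for upper semicontinuous quasimonotone operators with nonempty convex weakly compact values. Neither weak continuity nor $f$-quasimonotonicity is assumed. For bounded $K$, we prove that the problem is solvable for every such operator with bounded range if and only if $f$ has the Kadec–Klee property wherever it is subdifferentiable, apart from an explicit set of "flat" minimizers. For arbitrary $K$ and possibly unbounded operators, all coercive problems are solvable for all right-hand sides if and only if $f$ has the Kadec–Klee property on its whole domain. In both cases, failure of the criterion produces a continuous single-valued pseudomonotone operator for which there is no solution.

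**Keywords:** Generalized mixed variational inequality, quasimonotonicity, Kadec–Klee property, existence, reflexive Banach space.

**2020 MSC:** 49J40, 47H05, 47J20, 46B20.

## 1. Introduction

In what follows $B$ is a real reflexive Banach space, $B^*$ is its dual, and $\to$ and $\rightharpoonup$ stand for norm and weak convergence. The set $K\subset B$ is nonempty, closed and convex. The function $f:K\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and is extended by $+\infty$ outside $K$. Given $F:K\to2^{B^*}$, the generalized mixed variational inequality GMVI$(F,f)$ asks for $x\in\operatorname{dom}f$ and $x^*\in F(x)$ with
$$\langle x^*,y-x\rangle+f(y)-f(x)\ge0\qquad\text{for all }y\in K.\tag{1.1}$$
A right-hand side $\xi\in B^*$ is included by replacing $f$ with $f-\xi$. For constant $f$, (1.1) is the generalized variational inequality. For $K=B$ and $f=\frac12\|\cdot\|^2-\xi$, it is the resolvent inclusion $\xi\in J(x)+F(x)$, where $J$ is the duality mapping.

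Two existence theories bear on (1.1). Brézis' theory [6] admits every $f$, but it requires $F$ to be pseudomonotone in the topological sense, which is a condition along weakly convergent sequences. The theory of generalized monotone operators [13] needs no such condition. For constant $f$, Hadjisavvas and Schaible [11] and then Aussel and Hadjisavvas [1] obtained solutions from quasimonotonicity and very little continuity.

Quasimonotonicity, however, can be destroyed by adding a constant to $F$. Results for nonconstant $f$ have therefore used hypotheses that tie $F$ to the other data. Examples are $f$-pseudomonotonicity [21] and stable pseudomonotonicity or quasimonotonicity [8, 16]. Work on regularized problems has used topological pseudomonotonicity [4] or an assumed solvability property [12]. Wang and Chen [19] asked which monotonicity assumptions give existence when $B$ is merely reflexive, and showed that $f$-quasimonotonicity does.

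This leaves a basic question. For which $f$ is quasimonotonicity of $F$ itself enough?

We answer it for *admissible* operators, that is, norm-to-weak upper semicontinuous operators with nonempty convex weakly compact values. The deciding condition is the Kadec–Klee property of $f$ at a point $x$: if $x_n\rightharpoonup x$ and $f(x_n)\to f(x)$, then $x_n\to x$.

- **A fixed function (Theorem 3.5).** Let $K$ be bounded. Then (1.1) is solvable for every admissible quasimonotone $F$ with bounded range if and only if $f$ has the Kadec–Klee property at each point of $\operatorname{dom}\partial f$ that is not a flat minimizer (Definition 2.3). If $f$ is subdifferentiable throughout $K$, the range of $F$ need not be bounded.
- **Sums and perturbations (Theorem 3.8).** Let $K$ be bounded. Solvability for all these bounded operators and all right-hand sides is equivalent to the Kadec–Klee property on $\operatorname{dom}\partial f$. It then extends to their finite sums and compact perturbations.
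- **Unbounded sets and operators (Theorem 3.10).** For any $K$, all coercive admissible quasimonotone problems are solvable for all right-hand sides if and only if $f$ has the Kadec–Klee property on $\operatorname{dom}f$.

The existence proof selects Galerkin solutions with the least value of the convex term. Quasimonotonicity then forces these values to converge to the value at the weak limit, with no bound on $F$. For the converses, we turn a single sequence that violates the Kadec–Klee property into an unsolvable problem.

Section 2 contains the definitions and standard tools. Section 3 contains the theorems, their consequences and a comparison with earlier results.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$. The subdifferential $\partial f$ is that of the extended function, so it includes the normal cone of $K$. The set of minimizers of $f$ is denoted by $M$.

**Definition 2.1.** Let $F:K\to2^{B^*}$. In each implication below, $x^*\in F(x)$ and $y^*\in F(y)$ are arbitrary.

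(i) $F$ is *pseudomonotone* if $\langle x^*,y-x\rangle\ge0$ implies $\langle y^*,y-x\rangle\ge0$.

(ii) $F$ is *quasimonotone* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$.

(iii) Given any function $g:\operatorname{dom}f\to\mathbb R$, $F$ is *$g$-quasimonotone* if, for $x,y\in\operatorname{dom}f$,
$$\langle x^*,y-x\rangle+g(y)-g(x)>0\ \Longrightarrow\ \langle y^*,y-x\rangle+g(y)-g(x)\ge0.$$

Property (i) implies (ii). Both are preserved when $F$ is multiplied by a positive function.

**Definition 2.2.** (i) $F$ is *admissible* if its values are nonempty, convex and weakly compact, and it is upper semicontinuous from the norm topology of $K$ to the weak topology of $B^*$.

(ii) GMVI$(F,f)$ is *coercive* if, for some $y_0\in\operatorname{dom}f$, the set
$$\{x\in\operatorname{dom}f:\ \langle x^*,y_0-x\rangle+f(y_0)-f(x)\ge0\text{ for some }x^*\in F(x)\}\tag{2.1}$$
is contained in a weakly compact subset of $\operatorname{dom}f$.

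**Definition 2.3.** Let $x\in\operatorname{dom}f$.

(i) $f$ has the *Kadec–Klee property at $x$* if $x_n\rightharpoonup x$ and $f(x_n)\to f(x)$ together imply $x_n\to x$.

(ii) The point $x$ is *flat* if $x\in M$ and every functional in $B^*$ that attains its minimum over $M$ at $x$ also attains its minimum over $\operatorname{dom}f$ at $x$.

**Remark 2.4.** (i) Coercivity is a variant of condition $(C_5)$ of [19]. It is automatic when $K$ is bounded and $f$ is finite on $K$. It is also automatic when $K$ and the range of $F$ are bounded, since (2.1) then lies in a sublevel set of $f$.

(ii) By separation, $x\in M$ is flat exactly when $\operatorname{dom}f\subset x+\overline{\operatorname{cone}}(M-x)$. If $f$ is constant, every point of $K$ is flat.

(iii) For the Kadec–Klee property of functions, see Borwein and Lewis [5]. It holds for functions with norm compact sublevel sets, and for $\|\cdot\|^p$, $p\ge1$, in a locally uniformly convex space. It also holds for $u\mapsto\int_\Omega j(\nabla u)$ on $W_0^{1,p}(\Omega)$, where $\Omega$ is bounded, $1<p<\infty$, and $j$ is strictly convex with two-sided $p$-growth [18]. By weak lower semicontinuity, the property survives the addition of any proper convex lower semicontinuous function, such as a constraint or a right-hand side.

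**Lemma 2.5.** (i) *If $f$ has the Kadec–Klee property at $x$, then every bounded net with $x_\alpha\rightharpoonup x$ and $f(x_\alpha)\to f(x)$ converges in norm.*

(ii) *There is an equivalent norm $|\cdot|$ on $B$ with two properties. First, every net with $x_\alpha\rightharpoonup x$ and $|x_\alpha|\to|x|$ converges in norm. Second, if $d$ is the distance to a nonempty closed convex set, then $d^2$ is convex and of class $C^1$, and its derivative has norm at most $2d$.*

(iii) *If $x_n\rightharpoonup0$ but $x_n\not\to0$, then there are a subsequence $(x_j)$ and functionals $v_j\rightharpoonup0$ with $\langle v_i,x_j\rangle=\delta_{ij}$.*

*Proof.* (i) In a reflexive space, each point of the weak closure of a bounded set is the weak limit of a sequence from that set [9]. Apply this in $B\times\mathbb R$ to the points $(x_\alpha,f(x_\alpha))$ with $\|x_\alpha-x\|\ge\varepsilon$ and $|f(x_\alpha)-f(x)|\le1$.

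(ii) Take a locally uniformly convex, Fréchet differentiable norm [17, 9]. Local uniform convexity gives the first property. If $w$ is a nearest point to $y$, the convex function $d^2$ lies below $|\cdot-w|^2$ and touches it at $y$. So it is Fréchet differentiable everywhere and, being convex, is of class $C^1$.

(iii) Choose a basic subsequence bounded away from zero [3], and extend its coefficient functionals to a bounded sequence in $B^*$. A further subsequence of these functionals converges weakly. The limit vanishes on every $x_j$ and may be subtracted. □

**Lemma 2.6.** *Let $F$ be admissible.*

(i) *$F$ is locally bounded. If $x_\alpha\to x$, $x_\alpha^*\in F(x_\alpha)$ and $x_\alpha^*\rightharpoonup x^*$, then $x^*\in F(x)$.*

(ii) *Let $P\subset K$ be nonempty, norm compact and convex, and let $g:P\to\mathbb R$ be convex and lower semicontinuous. Then the solution set of GMVI$(F,g)$ on $P$ is nonempty and compact.*

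(iii) *Let $D\subset K$ be convex and $x\in D$. Suppose that $\langle y^*,y-x\rangle\ge0$ for all $y\in D$ near $x$ and all $y^*\in F(y)$. Then some $x^*\in F(x)$ satisfies $\langle x^*,y-x\rangle\ge0$ for all $y\in D$.*

*Proof.* If $x_n\to x$ and $x_n^*\in F(x_n)$, upper semicontinuity makes $(x_n^*)$ weakly bounded, hence bounded. The second assertion of (i) follows by separation.

For (ii), put
$$\Phi(x,y)=\max_{x^*\in F(x)}\langle x^*,y-x\rangle+g(y)-g(x).$$
This function is upper semicontinuous in $x$ by (i), convex in $y$, and zero on the diagonal. By Fan's lemma [10], the compact sets $\{x\in P:\Phi(x,y)\ge0\}$, $y\in P$, have nonempty intersection. By the minimax theorem [15], this intersection is the solution set.

Part (iii) is a case of [1, Lemma 2.1] and [19, Lemma 3.1]. Apply the hypothesis at $x+t(y-x)$, let $t\downarrow0$, and use the minimax theorem again. □

## 3. Main results

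We begin with bounded operators. The conclusion of the following lemma is the property called quasimonotonicity in degree theory [2]. Thus, for bounded operators, the algebraic notion implies the topological one.

**Lemma 3.1.** *Let $F$ be $g$-quasimonotone. Let $x_\alpha\in\operatorname{dom}f$, $x_\alpha\rightharpoonup x$ and $x_\alpha^*\in F(x_\alpha)$, and suppose that the nets $(x_\alpha^*)$ and $(g(x_\alpha))$ are bounded. Then*
$$\limsup_\alpha\,\langle x_\alpha^*,x-x_\alpha\rangle\le0.$$

*Proof.* Otherwise there are $\delta>0$, $r\in\mathbb R$ and a subnet on which $g(x_\alpha)\to r$ and
$$\langle x_\alpha^*,x-x_\alpha\rangle+r-g(x_\alpha)\ge\delta.\tag{3.1}$$
Let $C=\sup\|x_\alpha^*\|$. Mazur's theorem in $B\times\mathbb R$ gives finitely many indices $\alpha_i$ and convex weights $t_i$ with
$$C\Big\|x-\sum t_ix_{\alpha_i}\Big\|+\Big|r-\sum t_ig(x_{\alpha_i})\Big|<\delta.$$
By (3.1) at $\alpha_i$, the number $\langle x_{\alpha_i}^*,x_\alpha-x_{\alpha_i}\rangle+g(x_\alpha)-g(x_{\alpha_i})$ is eventually positive. Hence, eventually and for all $i$,
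$$\langle x_\alpha^*,x_{\alpha_i}-x_\alpha\rangle+g(x_{\alpha_i})-g(x_\alpha)\le0.$$
Averaging with the weights $t_i$ contradicts (3.1). □

The first assertion of the next theorem requires no bound on $F$.

**Theorem 3.2.** *Let $F$ be admissible and quasimonotone, and let GMVI$(F,f)$ be coercive. If $f$ has the Kadec–Klee property at every non-flat point of $\operatorname{dom}f$, then GMVI$(F,f)$ has a solution. If $F$ maps bounded sets to bounded sets, the property is needed only at the non-flat points of $\operatorname{dom}\partial f$.*

*Proof.* Translate so that $y_0=0$ in (2.1), and let $|\cdot|$ be the norm of Lemma 2.5(ii).

*Step 1: least Galerkin solutions.* Consider pairs $\alpha=(A,n)$, where $A$ is a finite subset of $\operatorname{dom}f$ containing $0$ and $n$ is a positive integer. Direct them by inclusion of $A$ and size of $n$. Put
$$P_\alpha=\operatorname{conv}A,\qquad f_\alpha=f+\tfrac1n|\cdot|.$$
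By Lemma 2.6(ii), among the solutions of GMVI$(F,f_\alpha)$ on $P_\alpha$ there is one, $x_\alpha$, with the least value of $f_\alpha$. Choose $x_\alpha^*\in F(x_\alpha)$ with
$$\langle x_\alpha^*,y-x_\alpha\rangle\ge f_\alpha(x_\alpha)-f_\alpha(y)\qquad(y\in P_\alpha).\tag{3.2}$$
Each $y\in\operatorname{dom}f$ eventually belongs to $P_\alpha$. The choice $y=0$ shows that $x_\alpha$ lies in the set (2.1). Passing to a subnet, we therefore have
$$x_\alpha\rightharpoonup x\in\operatorname{dom}f,\qquad f(x_\alpha)\to L\in[f(x),+\infty],\qquad |x_\alpha|\to\ell\in[|x|,+\infty).$$

*Step 2: $L=f(x)$.* Suppose that $f(x)<c<L$. Fix an index $\beta$ with $x\in P_\beta$ and $f_\beta(x)<c<f_\beta(x_\beta)$. Let $y$, with multiplier $y^*\in F(y)$, solve GMVI$(F,f_\beta)$ on the compact convex set
$$P'=\{w\in P_\beta:f_\beta(w)\le c\}.$$

Assume first that $f_\beta(y)<c$. For $w\in P_\beta$ and small $t>0$, the point $y+t(w-y)$ lies in $P'$. Testing with this point and using convexity shows that $y$ solves the problem on all of $P_\beta$. This contradicts the minimality of $f_\beta(x_\beta)$.

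Hence $f_\beta(y)=c$. Testing with $x\in P'$ gives $\langle y^*,x-y\rangle\ge c-f_\beta(x)>0$, so eventually
$$\langle y^*,x_\alpha-y\rangle>0.$$
On the other hand $f(y)\le c<L$, so (3.2) eventually gives
$$\langle x_\alpha^*,y-x_\alpha\rangle>0.$$
These two inequalities contradict quasimonotonicity. Thus $f(x_\alpha)\to f(x)$.

*Step 3: if $F$ is bounded on bounded sets, then $x\in\operatorname{dom}\partial f$.* In this case we may assume that $x_\alpha^*\rightharpoonup\eta$. By (3.2) and Lemma 3.1 with $g=0$,
$$f(x)-f(y)\le\limsup\,\langle x_\alpha^*,y-x_\alpha\rangle\le\langle\eta,y-x\rangle\qquad(y\in\operatorname{dom}f).$$
So $-\eta\in\partial f(x)$.

*Step 4: $x$ is a solution.* If $\ell=|x|$, then $x_\alpha\to x$. By Lemma 2.6(i), a subnet of $(x_\alpha^*)$ is bounded and converges weakly to some $x^*\in F(x)$. Passing to the limit in (3.2) gives (1.1).

Now let $\ell>|x|$. By Step 2 and Lemma 2.5(i), the Kadec–Klee property fails at $x$. The hypothesis, together with Step 3 in the bounded case, shows that $x$ is flat. For $y\in M$ with $|y|<\ell$, inequality (3.2) eventually yields
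$$\langle x_\alpha^*,y-x_\alpha\rangle\ge f(x_\alpha)-\min f+\tfrac1n\big(|x_\alpha|-|y|\big)>0.$$
Quasimonotonicity and passage to the limit give $\langle y^*,y-x\rangle\ge0$ for all $y^*\in F(y)$.

These points $y$ form a neighborhood of $x$ in $M$. By Lemma 2.6(iii), some $x^*\in F(x)$ attains its minimum over $M$ at $x$. Since $x$ is flat, $\langle x^*,y-x\rangle\ge0$ for all $y\in\operatorname{dom}f$. Also $f(y)\ge f(x)$, so (1.1) holds. □

**Remark 3.3.** (i) For constant $f$ the Kadec–Klee hypothesis is void, and we recover the theorem of Aussel and Hadjisavvas on bounded sets for admissible operators.

(ii) Unbounded values can be allowed, as in [1, 19]. Suppose that $F$ has convex values and contains an admissible operator near each point. A partition of unity combines these into an admissible suboperator on $K$, to which the theorem applies.

(iii) The upper sign-continuity used in [1] would not suffice, even in dimension one. Take $K=[0,1]$ and $f(x)=-x$, with $F=\frac12$ on $[0,\frac12)$ and $F=2$ on $[\frac12,1]$.

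For the converse we need a supply of pseudomonotone operators. We obtain them as normal fields to a deformation of the hyperplanes $\langle e,\cdot\rangle=\text{const}$.

**Lemma 3.4.** *Let $K$ be bounded, $e\in B^*$, $u_j\rightharpoonup0$ in $B^*$, and $s_1>s_2>\cdots$ with $s_j\to0$. Put $u(s)=u_j$ for $s\in(s_{j+1},s_j]$ and $u(s)=0$ for $s\notin(0,s_1]$. Let $\chi\in C^1(\mathbb R)$ be convex, with $\chi(0)=1$ and*
$$\inf\{\chi(\langle u(s),y\rangle):s\in\mathbb R,\ y\in K\}>0.$$
*For $y\in K$, define $\theta(y)\in\mathbb R$ and $N(y)\in B^*$ by*
$$\int_0^{\theta(y)}\chi(\langle u(s),y\rangle)\,ds=\langle e,y\rangle,\qquad N(y)=e-\int_0^{\theta(y)}\chi'(\langle u(s),y\rangle)\,u(s)\,ds.$$
*Put $m(y)=\langle e,y\rangle/\theta(y)$ if $\theta(y)\ne0$, and $m(y)=1$ otherwise. Then:*

(i) *$\theta$, $m$ and $N$ are bounded and norm continuous. The sign of $\theta(y)$ is that of $\langle e,y\rangle$. Where $\theta\le0$, we have $m=1$ and $N=e$.*

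(ii) *For $y,w\in K$,*
$$\langle N(y),w-y\rangle\ge\langle e,w\rangle-\int_0^{\theta(y)}\chi(\langle u(s),w\rangle)\,ds,\tag{3.3}$$
*with equality if $\chi$ is affine.*

(iii) *$-N$ is pseudomonotone. If $\chi$ is affine, so is $N$.*

*Proof.* (i) The integrand defining $\theta$ lies between two positive constants and is Lipschitz in $y$, uniformly in $s$. So $\theta$ is well defined, bounded and Lipschitz, and $m$ is bounded. Since $\chi'$ is uniformly continuous on bounded sets, $N$ is bounded and continuous.

It remains to check the continuity of $m$ at a point $y$ with $\theta(y)=0$. Let $y_k\to y$ with $\theta(y_k)>0$. Because $u_j\rightharpoonup0$,
$$\sup\{|\langle u(s),y_k\rangle|:0<s\le\theta(y_k)\}\to0.$$
The number $m(y_k)$ is the mean of $\chi(\langle u(s),y_k\rangle)$ over this interval, so it tends to $1$.

(ii) If $\theta(y)\le0$, both sides equal $\langle e,w-y\rangle$. Otherwise, integrate over $(0,\theta(y))$ the tangent inequality for $\chi$ at $\langle u(s),y\rangle$.

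(iii) The right side of (3.3) has the sign of $\theta(w)-\theta(y)$. Thus $\langle-N(y),w-y\rangle\ge0$ implies $\theta(w)\le\theta(y)$. Exchanging $y$ and $w$ in (3.3) then gives $\langle-N(w),w-y\rangle\ge0$. For affine $\chi$, both $\langle N(y),w-y\rangle$ and $\langle N(w),w-y\rangle$ have exactly the sign of $\theta(w)-\theta(y)$. □

**Theorem 3.5.** *Let $K$ be bounded. The following statements are equivalent.*

(i) *$f$ has the Kadec–Klee property at every non-flat point of $\operatorname{dom}\partial f$.*

(ii) *GMVI$(F,f)$ is solvable for every admissible quasimonotone $F$ with bounded range.*

(iii) *GMVI$(F,f)$ is solvable for every bounded, norm continuous, pseudomonotone $F:K\to B^*$.*

*If $\operatorname{dom}\partial f=K$, for instance if $f$ is the restriction of a continuous convex function on $B$, they are also equivalent to:*

(iv) *GMVI$(F,f)$ is solvable for every admissible quasimonotone $F$.*

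*Proof.* Theorem 3.2 and Remark 2.4(i) give (i)⇒(ii), and also (i)⇒(iv) when $\operatorname{dom}\partial f=K$. The implications (iv)⇒(ii)⇒(iii) are immediate.

Suppose that (i) fails. After a translation and the addition of a constant, the offending point is $0$ and $f(0)=0$. By Lemma 2.5(iii), there are $x_j\in\operatorname{dom}f$ and $v_j\in B^*$ with
$$x_j\rightharpoonup0,\qquad f(x_j)\to0,\qquad v_j\rightharpoonup0,\qquad\langle v_i,x_j\rangle=\delta_{ij}.\tag{3.4}$$
These properties pass to subsequences. We shall construct $F$ as in (iii) such that each $y\in\operatorname{dom}f$ is *refuted* by some $w\in K$, meaning that
$$\langle F(y),w-y\rangle+f(w)-f(y)<0.$$

**Case 1: $0$ is not a minimizer of $f$.** Let $-e$ be an element of least norm in $\partial f(0)$. Then $e\ne0$ and
$$f(y)\ge-\langle e,y\rangle\qquad(y\in K).\tag{3.5}$$
Put $u_j=4bv_j$, where $b\in(0,1)$ is so small that $|\langle u_j,y\rangle|\le\frac12$ for all $j$ and all $y\in K$. Define $\gamma\in(0,1)$ by
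$$\gamma\,(1+b/4)=1+3b/16.$$
Since $-\gamma e\notin\partial f(0)$, there is $z\in\operatorname{dom}f$ with $f(z)<-\gamma\langle e,z\rangle$. By (3.5), $\langle e,z\rangle>0$.

Choose $s_1>0$ with $(1+b/4)s_1\le(b/4)\langle e,z\rangle$, and let $s_{j+1}=s_j/2$. Pass to a subsequence in (3.4) for which
$$|\langle e,x_j\rangle|\le bs_{j+1}/8,\qquad f(x_j)\le bs_{j+1}/8.$$
Apply Lemma 3.4 with $\chi(t)=1+t$. Then $\frac12\le m\le\frac32$. Define
$$F=\lambda N,\qquad\lambda=\gamma+\frac{16}{b}(m-1)_++\frac{2}{s_1}\,\theta_+.$$
This operator is bounded, continuous and pseudomonotone. Fix $y\in\operatorname{dom}f$, and write $\theta,m,\lambda$ for the values at $y$.

(a) Suppose that $\theta\le0$. Then $F(y)=\gamma e$, and $z$ refutes $y$, because (3.5) gives
$$\gamma\langle e,z-y\rangle+f(z)-f(y)<(1-\gamma)\langle e,y\rangle\le0.$$

(b) Suppose that $\theta\in(s_{j+1},s_j]$ for some $j$ and $m<1+b/8$. Put
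$$\tau=\frac{(1+b/4)\theta}{\langle e,z\rangle}\le\frac b4,\qquad w=\frac{x_j+x_{j+1}}4+\tau z.$$
The point $w$ is a convex combination of $x_j$, $x_{j+1}$, $z$ and $0$. Since $s_{j+2}<\theta/2$,
$$\int_0^\theta\chi(\langle u(s),w\rangle)\,ds\ge\theta+b(\theta-s_{j+2})-\frac{\tau\theta}2\ge\Big(1+\frac{3b}8\Big)\theta.$$
Also $\langle e,w\rangle\le(1+5b/16)\theta$. Equality in (3.3) now gives $\langle N(y),w-y\rangle<0$. Moreover,
$$f(w)\le\frac{b\theta}{16}-\gamma\Big(1+\frac b4\Big)\theta=-\Big(1+\frac b8\Big)\theta<-m\theta\le f(y).$$
So $w$ refutes $y$.

(c) In all other cases $\theta>0$, and either $\theta>s_1$ or $m\ge1+b/8$. Hence $\lambda>2$. Equality in (3.3) with $w=0$ gives $\langle N(y),-y\rangle=-\theta$. Therefore $0$ refutes $y$:
$$\langle F(y),-y\rangle-f(y)\le(m-\lambda)\theta<0.$$

**Case 2: $0$ is a minimizer but is not flat.** Now $f\ge0$. There are $e\in B^*$ and $z\in\operatorname{dom}f$ with $\langle e,\cdot\rangle\le0$ on $M$ and $\langle e,z\rangle>0$. For $s>0$ put
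$$\kappa(s)=\inf\{f(y):y\in K,\ \langle e,y\rangle\ge s\}.$$
The function $\kappa$ is nondecreasing, and $\kappa(s)\in(0,+\infty]$ by weak compactness. Let $s_j=64^{-j}$, and pass to a subsequence in (3.4) for which
$$|\langle e,x_j\rangle|\le s_{j+1}/4,\qquad f(x_j)<\kappa(s_{j+1}/2).$$
Apply Lemma 3.4 with $u_j=10v_j$ and $\chi(t)=\exp(-t)$.

The function $\hat f(y)=\inf_w\{f(w)+\|y-w\|\}$ is Lipschitz and satisfies $0\le\hat f\le f$. It is positive outside $M$, and in particular where $\theta>0$. Choose $T>f(z)/\langle e,z\rangle$ and $C>\sup_{y\in K}|\langle N(y),y\rangle|$. Define
$$F=-\lambda N,\qquad\lambda=T\,(2m-1)_+\Big(1-\frac{\theta_+}{s_1}\Big)_++\frac{\hat f}{C}.$$
The factor $\lambda$ is bounded, continuous and positive, so $F$ is as in (iii). Again fix $y\in\operatorname{dom}f$.

(a) Suppose that $\theta\le0$. Then $\lambda\ge T$, $N(y)=e$ and $\langle e,y\rangle\le0$. So $z$ refutes $y$:
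$$-\lambda\langle e,z-y\rangle+f(z)-f(y)\le-T\langle e,z\rangle+f(z)<0.$$

(b) Suppose that $\theta\in(s_{j+1},s_j]$ for some $j$ and $m>\frac12$. Put
$$w=\frac y2+\frac{x_j+x_{j+1}}4.$$
By the Cauchy–Schwarz inequality and biorthogonality,
$$\begin{aligned}
\int_0^\theta\chi(\langle u(s),w\rangle)\,ds
&\le(m\theta)^{1/2}\Big(\int_0^\theta\exp\big(-\tfrac12\langle u(s),x_j+x_{j+1}\rangle\big)\,ds\Big)^{1/2}\\
&\le(m\theta)^{1/2}\big(\theta\exp(-5)+s_{j+2}\big)^{1/2}\le\theta\Big(\frac m{32}\Big)^{1/2}<\frac{m\theta}4.
\end{aligned}$$
Also $\langle e,w\rangle\ge m\theta/2-\theta/8>m\theta/4$. By (3.3), $\langle F(y),w-y\rangle<0$.

Since $\langle e,y\rangle=m\theta>s_{j+1}/2$, we have $f(y)\ge\kappa(s_{j+1}/2)$. So $f(y)$ exceeds both $f(x_j)$ and $f(x_{j+1})$, and convexity gives $f(w)<f(y)$. Thus $w$ refutes $y$.

(c) In all other cases $\theta>0$ and $\lambda=\hat f(y)/C>0$. Then $\langle F(y),-y\rangle<\hat f(y)\le f(y)$, so $0$ refutes $y$.

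In both cases (iii) fails. □

The criterion shows that the existence theorem for constant $f$ does not survive even the mildest convex terms.

**Corollary 3.6.** *Let $K$ be bounded, and let $f$ be the restriction to $K$ of a continuous convex function on $B$. Suppose that $f$ is weakly sequentially continuous and not constant on $K$. Then GMVI$(F,f)$ is solvable for every bounded, norm continuous, pseudomonotone $F:K\to B^*$ if and only if $K$ is norm compact.*

*Proof.* On a compact set the Kadec–Klee property is automatic. If $K$ is not compact, it contains a sequence $x_n\rightharpoonup x_0$ that does not converge in norm. Choose $z\in K\setminus M$, and then $t\in(0,1)$ so close to $1$ that $x=(1-t)x_0+tz\notin M$. The sequence $(1-t)x_n+tz$ violates the Kadec–Klee property at $x$. Apply Theorem 3.5. □

The corollary covers every continuous affine function that is not constant on $K$. It also covers nonconstant friction functionals that factor through a compact trace operator.

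**Example 3.7.** Let $K$ be the ball of radius $2$ in an infinite-dimensional Hilbert space, and let $f(x)=(\|x\|-1)_+$. The Kadec–Klee property fails exactly where $\|x\|<1$, and all these points are flat. So GMVI$(F,f)$ is solvable for every admissible quasimonotone $F$. For each $\xi\ne0$, the origin does not minimize $f-\xi$. Hence GMVI$(F,f-\xi)$ is unsolvable for some bounded continuous pseudomonotone $F$.

When all right-hand sides are allowed, the exception for flat points disappears and solvability extends to a much larger class of operators.

**Theorem 3.8.** *Let $K$ be bounded. The following statements are equivalent.*

(i) *$f$ has the Kadec–Klee property at every point of $\operatorname{dom}\partial f$.*

(ii) *For every $\xi\in B^*$, every minimizing sequence of $f-\xi$ has a norm convergent subsequence.*

(iii) *GMVI$(F_0+F_1+\dots+F_k,f)$ is solvable whenever all $F_i$ are admissible with bounded range, $F_0$ has relatively norm compact range, and each $F_i$ with $i\ge1$ is $g_i$-quasimonotone for some function $g_i$ that is bounded on the sublevel sets of $f$.*

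(iv) *GMVI$(F,f-\xi)$ is solvable for every $\xi\in B^*$ and every bounded, norm continuous, pseudomonotone $F:K\to B^*$.*

*Proof.* (i)⇔(ii). If a minimizing sequence of $f-\xi$ converges weakly to $x$, then $\xi\in\partial f(x)$ and $f(x_n)\to f(x)$. Conversely, if $\xi\in\partial f(x)$, $x_n\rightharpoonup x$ and $f(x_n)\to f(x)$, then $(x_n)$ is minimizing for $f-\xi$. The equivalence follows from the weak compactness of $K$.

(i)⇒(iii). The sum $F$ is admissible. Fix $y_0\in\operatorname{dom}f$. For each finite set $\alpha\subset\operatorname{dom}f$ containing $y_0$, let $x_\alpha$ solve GMVI$(F,f)$ on $\operatorname{conv}\alpha$, with multiplier $x_\alpha^*$. Testing with $y_0$ shows that all $x_\alpha$ lie in one sublevel set of $f$. Along a subnet, $x_\alpha\rightharpoonup x\in\operatorname{dom}f$ and $x_\alpha^*\rightharpoonup\eta$.

Write $x_\alpha^*$ as a sum of elements of the sets $F_i(x_\alpha)$. Lemma 3.1 applies to the terms with $i\ge1$. The pairing of the term from $F_0$ with $x-x_\alpha$ tends to zero by compactness. Hence
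$$\limsup f(x_\alpha)-f(y)\le\langle\eta,y-x\rangle\qquad(y\in\operatorname{dom}f).$$
Taking $y=x$ gives $f(x_\alpha)\to f(x)$, and then $-\eta\in\partial f(x)$. By (i) and Lemma 2.5(i), $x_\alpha\to x$. So $\eta\in F(x)$, and $x$ is a solution.

(iii)⇒(iv). Take $F_0=-\xi$, $F_1=F$ and $g_1=0$.

(iv)⇒(i). If the property fails at $x\in\operatorname{dom}\partial f$, then $\operatorname{dom}f\ne\{x\}$. Choose $\xi$ such that $x$ does not minimize $f-\xi$, and apply Theorem 3.5 to $f-\xi$. □

**Corollary 3.9.** *Let $K$ be bounded, and let $f$ have the Kadec–Klee property on $\operatorname{dom}\partial f$. Let $F$ be admissible with bounded range, and either quasimonotone or $f$-quasimonotone. Let $A$ be a compact linear operator from $B$ into a Banach space $Y$, and let $j:Y\to\mathbb R$ be locally Lipschitz, with Clarke derivative $j^\circ$. Then there are $x\in\operatorname{dom}f$ and $x^*\in F(x)$ such that*
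$$\langle x^*,y-x\rangle+j^\circ(Ax;Ay-Ax)+f(y)-f(x)\ge0\qquad(y\in K).$$

*Proof.* Clarke's gradient $\partial j$ is locally bounded and norm-to-weak* upper semicontinuous, with nonempty convex weak* compact values [7]. The set $A(K)$ is compact and $A^*$ is a compact operator. So $F_0(x)=A^*\partial j(Ax)$ is admissible with relatively compact range. Apply Theorem 3.8(iii) with $F_1=F$ and $g_1=0$ or $g_1=f$. □

We now remove the bounds on $K$ and $F$. The criterion then involves every point of $\operatorname{dom}f$. Since $f$ may have no subgradient at the offending point, a different construction is required.

**Theorem 3.10.** *For any nonempty closed convex $K$, the following statements are equivalent.*

(i) *$f$ has the Kadec–Klee property at every point of $\operatorname{dom}f$.*

(ii) *Every coercive problem GMVI$(F,f-\xi)$, with $\xi\in B^*$ and $F$ admissible and quasimonotone, has a solution.*

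(iii) *The conclusion of (ii) holds for the operators $F=\lambda\nabla\psi$, where $\lambda:B\to(0,\infty)$ is continuous and $\psi\in C^1(B)$ is convex.*

*Proof.* Theorem 3.2, applied to $f-\xi$, gives (i)⇒(ii). The operators in (iii) are continuous and pseudomonotone, so (ii)⇒(iii).

Suppose that (i) fails. Normalize as before to obtain $f(0)=0$ and (3.4). We use the norm of Lemma 2.5(ii). Put
$$V=\sup_j|v_j|,\qquad\rho=\sup_j|x_j|,\qquad C_j=\overline{\operatorname{conv}}\{x_i:i\ge j\}.$$
The sets $C_j$ are weakly compact and decrease to $\{0\}$. Weak lower semicontinuity therefore gives $\min_{C_j}f\to0$. Passing to a subsequence, which only shrinks these sets, we arrange that
$$f(x_j)\le2^{-j}/16,\qquad f\ge-2^{-j}/16\ \text{ on }C_j.$$

Let $\xi=\sum_j2^{-j}v_j$, $h=f-\xi$ and $r=1/(8V)$. Then $h(0)=0$ and $h(x_j)\le-\frac{15}{16}2^{-j}$. The functionals $v_i$ with $i<j$ vanish on $C_j$. So for $y\in C_j$ with $|y|\le r$,
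$$h(y)\ge-\frac{2^{-j}}{16}-2^{1-j}Vr=-\frac5{16}\,2^{-j}>h(x_{j+1}).$$
Thus the weakly compact set
$$D_j=\{y:|y|\le r,\ h(y)\le h(x_{j+1})\}$$
is disjoint from $C_j$. Consequently there is $\delta_j>0$ with $\operatorname{dist}(y,C_j)\ge\delta_j$ for all $y\in D_j$.

Choose summable weights $c_j>0$ that decrease so fast that $\rho^2\sum_{i>j}c_i<c_j\delta_j^2$, and put
$$\psi(y)=\sum_jc_j\operatorname{dist}(y,C_j)^2.$$
Since $\operatorname{dist}(y,C_j)\le|y|$, the series and its derivative converge uniformly on bounded sets. So $\psi$ is convex and of class $C^1$, and it vanishes only at $0$. Moreover $\psi(x_j)\le\rho^2\sum_{i>j}c_i$. Hence $\psi(x_j)\to0$ and
$$\psi(y)>\psi(x_j)\qquad\text{for all }y\in D_j.\tag{3.6}$$

Choose $r_0\in(0,r]$ such that $\psi(y)<\psi(x_1)$ for $|y|\le r_0$. Choose $c>0$ such that $h(y)\ge-c(1+|y|)$ on $B$. Define $\lambda(0)=1$ and
$$\lambda(y)=1+\frac{c(1+|y|)}{\psi(y)}\Big(\frac{2|y|}{r_0}-1\Big)_+\qquad(y\ne0).$$
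Then $\lambda$ is continuous and positive. Let $F=\lambda\nabla\psi$. By convexity,
$$\langle F(y),y\rangle\ge\lambda(y)\psi(y)\ge0.\tag{3.7}$$
We show that no $y\in\operatorname{dom}f$ solves GMVI$(F,h)$.

(a) If $|y|\ge r_0$, then $\lambda(y)\psi(y)>c(1+|y|)\ge-h(y)$. By (3.7), $0$ refutes $y$.

(b) If $0<|y|<r_0$, let $j$ be the largest index with $\psi(y)\le\psi(x_j)$. Then $\psi(x_{j+1})<\psi(y)$, so $\langle F(y),x_{j+1}-y\rangle<0$. By (3.6), $y\notin D_j$, so $h(x_{j+1})<h(y)$. Thus $x_{j+1}$ refutes $y$.

(c) If $y=0$, then $F(y)=0$ and $x_1$ refutes $y$.

Finally, take $y_0=0$ in (2.1), with $h$ in place of $f$. By (a) and (3.7), that set lies in $\{y:|y|\le r_0,\ h(y)\le0\}$, which is a weakly compact subset of $\operatorname{dom}f$. So the problem is coercive, and (iii) fails. □

For maximal monotone $F$, the operator $J+F$ is surjective in every reflexive space; see [14] for the basic form of this theorem. For quasimonotone $F$ the geometry of the given norm matters.

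**Corollary 3.11.** *Let $J=\partial(\frac12\|\cdot\|^2)$. The following statements are equivalent.*

(i) *$B$ is a Kadec–Klee space: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.*

(ii) *$J+F$ is surjective for every admissible quasimonotone $F:B\to2^{B^*}$ for which there are $y_0\in B$ and $c\ge0$ with $\langle x^*,x-y_0\rangle\ge-c(1+\|x\|)$ on the graph of $F$.*

*Proof.* Apply Theorem 3.10 with $K=B$ and $f=\frac12\|\cdot\|^2$. The lower bound in (ii) makes GMVI$(F,f-\xi)$ coercive for every $\xi$. By (3.7), the operator constructed in that theorem satisfies this bound with $c=0$. □

**Remark 3.12.** (i) The theorems of [19] allow any $f$ and weaker continuity, but require $f$-quasimonotonicity. The present results complement them. Theorem 3.5 identifies the functions $f$ for which that coupling can be replaced by plain quasimonotonicity, for admissible operators with bounded range on bounded sets. Corollary 3.6 shows that it cannot be replaced in general.

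(ii) Corollary 3.9 needs no stability hypothesis of the kind used in [8, 16]. Its condition on $f$ cannot be weakened, because linear terms $j\circ A$ already produce every right-hand side in Theorem 3.8(iv).

(iii) In a reflexive Kadec–Klee space, Theorem 3.8 applies to $f+\frac12\|\cdot\|^2$ for every $f$. On bounded sets it therefore treats a compact field $J-T$, as studied in [20], and a bounded admissible quasimonotone operator in the same inequality.

(iv) One case is not characterized here: a single fixed $f$ with $\operatorname{dom}\partial f\ne\operatorname{dom}f$, tested against all coercive problems with unbounded operators. For bounded $K$, Theorem 3.2 gives a sufficient condition and Theorem 3.5 a necessary one. They differ only at points where $f$ has no subgradient.
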